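# Queue Design under Hidden Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a queue with identical exponential servers whose demand follows an arbitrary finite-state batch Markovian arrival process. The designer observes the state of demand. The agents, who are identical and have linear waiting costs, do not, and they may leave at any time. A long wait can then be bad news. Let $\beta$ be the agents' share of the weighted surplus that the designer attaches to an undelayed service. If $\beta\ge 1/2$, then for every demand process an optimal design uses a state-dependent cutoff, serves first-come-first-served (FCFS), and gives no information. The agents' right to leave then costs nothing. If $\beta<1/2$, a design of the same form earns at least the fraction $\frac{3-4\beta}{4(1-\beta)^2}\ge\frac34$ of what could be earned if agents were bound to stay. No work-conserving design has a better worst-case guarantee, and for each $\beta<1/2$ there is a single-server environment in which every FCFS design is suboptimal.

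**JEL Classification Numbers:** C61, D47, D83

## 1 Introduction

Demand for a service is seldom steady. An outage or a cancelled flight sends a crowd to a call center at once. The operator can see that this has happened, but the caller often cannot. After ten minutes on hold, he may infer that he has called at a bad time and hang up.

Che and Tercieux (2023) brought the incentive to stay into queue design. For regular birth-and-death queues, they show that it is optimal to cap the queue, serve first-come-first-served (FCFS), and reveal nothing beyond recommendations. Under that design, an agent's belief about his position improves as he waits. His right to leave is therefore free: the designer does as well as if he were bound to stay. With hidden surges in demand this argument is unavailable, because beliefs can deteriorate sharply even under FCFS.

We ask: *how much can the right to leave cost a queue designer when demand is hidden from the agents?* We keep the preferences, objective and instruments of Che and Tercieux, and take $c$ identical exponential servers. Demand is any finite-state batch Markovian arrival process, whose state only the designer observes. The benchmark is her payoff when agents must be willing to join but cannot leave afterwards.

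The answer depends on one number. A service with no delay yields a profit to the provider and a surplus to the agent, and the designer weighs the two. Let $\beta$ be the agent's share of the weighted total.

(i) If $\beta\ge1/2$, the right to leave is free under every demand process. A state-dependent cutoff with FCFS and no information attains the benchmark.

(ii) If $\beta<1/2$, a design of the same form attains at least the fraction $(3-4\beta)/(4(1-\beta)^2)$ of the benchmark. Thus a pure profit maximizer loses at most a quarter, and a designer with $\beta=1/4$ at most a ninth.

(iii) Both statements are sharp. For every $\beta<1/2$, the fraction in (ii) is the exact worst case over parameters and demand processes, whatever work-conserving design is used. For every such $\beta$, there is also a single-server environment in which FCFS is strictly suboptimal, however entry, exit and information are chosen.

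In (i), the agents' willingness to stay follows from the optimality of the admission policy. Heuristically, admitting one percent fewer agents reduces service by at most one percent. It reduces total delay by about two percent or more, since fewer agents wait and each waits less. An optimizing designer therefore spends at most half the value of service on delay. We prove an inequality of this kind, and show that it also holds among the agents who have already waited $t$, for every $t$. When $\beta\ge1/2$, the designer values a service at most twice as much as the agent does. The agent may grow more pessimistic, but never enough to leave.

When $\beta<1/2$, the designer would like to exploit the surplus of agents who arrive in quiet times to hold a long queue in busy times. Such pooling works at entry, but it unravels once the lucky agents have been served. The design in (ii) restrains her by adding a quadratic congestion charge to her objective. The main work is to bound what this charge costs her, uniformly over demand processes.

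**Related Literature.** The closest work is Che and Tercieux (2023), surveyed in Che (2026). The obedience constraints, the relaxed benchmark, and the combination of FCFS with no information all come from that paper. It also gives an irregular birth-and-death example in which this combination fails to implement the benchmark. It does not bound the loss or determine whether another design would do better there. The two models overlap in the $M/M/c$ queue, and neither contains the other.

Lingenbrink and Iyer (2019) and Anunrojwong, Iyer, and Manshadi (2023) study information design for the decision to join, in the tradition of Naor (1969). Hassin, Haviv, and Oz (2023) and Avrachenkov and Yechiali (2026) study equilibrium joining when the environment is uncertain. Mandelbaum and Shimkin (2000) and Cripps and Thomas (2019) explain abandonment by learning in a given queue. Leshno (2022) finds FCFS suboptimal when the queue is observed. Our example differs in that information is chosen freely and the gain comes from the incentive to stay.

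State-dependent thresholds are classical in admission control (Helm and Waldmann, 1984; Stidham, 1985). Valuing the marginal agent through a stopping problem goes back to Hassin (1985) and Xu and Shanthikumar (1993). Randomizing between optimal policies to meet a constraint goes back at least to Beutler and Ross (1985). Our Lemma 1 is a version of this standard material, proved here for completeness. We know of no earlier counterpart to Theorems 1–5.

## 2 Model and Preliminaries

**Payoffs.** There are $c\ge1$ exponential servers, each of rate $\mu$. An agent who spends time $T$ in the queue, service included, receives $V\sigma-CT$, where $\sigma\in\{0,1\}$ indicates whether he is served. His outside option is zero. The provider earns $R>0$ per service. The designer puts weight $\alpha\in[0,1]$ on the agents and $1-\alpha$ on the provider.

We assume $V>C/\mu>0$, choose units so that $\mu=C=1$, and put $a\triangleq V-1>0$. When $k$ agents are present,
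$$s_k\triangleq\min\{k,c\}\quad\text{and}\quad m_k\triangleq(k-c)^+$$
are the numbers in service and waiting for a server.

**Demand.** A state $\theta$ moves in a finite set $\Theta$. At each *tick* of a Poisson clock of rate $\Lambda$, a pair $(\theta',b)$ is drawn from a finitely supported law that depends on $\theta$. The state becomes $\theta'$, and $b\ge0$ agents arrive in random order. We write $\mathbb E_\theta$ for expectation over this draw. The state is irreducible, and the mean arrival rate $\lambda$ is positive.

The designer observes the state and the arrivals. An agent knows the model and the design, but observes only his own elapsed time and the messages he receives.

**Designs.** A design may refuse arrivals, permanently remove agents at any time, assign servers with preemption, and send private messages. It may use the entire past and private randomization. As in Che and Tercieux, it must be *work conserving*: servers $1,\dots,s_k$ are assigned to distinct agents. We give each server $i$ an independent unit-rate Poisson clock, whose *ring* completes a service exactly when $k\ge i$. FCFS assigns the servers to the earliest arrivals present.

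Designs are evaluated in a steady state with $\mathbb E k<\infty$. We write $\mathbb E^0$ for the expectation for a typical arriving agent, and set $T=\sigma=0$ if he is refused.

**Incentives.** A design is *obedient* if
$$\mathbb E^0\big[\mathbf 1\{T>t\}\,(V\sigma-(T-t))\big]\ge0\qquad\text{for all }t\ge0. \tag{$IC_t$}$$
These constraints are necessary under any information rule, by averaging over messages. They are sufficient under *no information*, where an agent is told only whether to join and whether to stay. His only deviation is then to quit at some time $t$.

Let $N_t$ be the number of agents present who have been there for at least $t$, and let $S_t$ be the number of them in service. Little's law for this group (see Baccelli and Brémaud, 2003) gives $\lambda\mathbb E^0(T-t)^+=\mathbb E N_t$. Counting their services gives $\lambda\mathbb E^0[\sigma\mathbf 1\{T>t\}]=\mathbb E S_t$. So $(IC_t)$ says that $\mathbb E[VS_t-N_t]\ge0$.

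Put $u(k)\triangleq Vs_k-k=as_k-m_k$. Under any design, $(IC_0)$ is equivalent to
$$\mathbb E\,u(k)\ge0. \tag{$IR$}$$
Under FCFS, $S_t=s_{N_t}$, so
$$(IC_t)\iff \mathbb E\,u(N_t)\ge0. \tag{1}$$

**Problem statement.** The designer's flow payoff is $(1-\alpha)Rs_k+\alpha u(k)$. Define
$$\beta\triangleq\frac{\alpha a}{\alpha a+(1-\alpha)R},\qquad h_\omega(k)\triangleq s_k-\frac{\omega}{a}\,m_k .$$
The flow payoff is a positive multiple of $h_\beta(k)$, so we take the objective to be $W\triangleq\mathbb E\,h_\beta(k)$. In the original units, $\beta\ge1/2$ means $\alpha(V-C/\mu)\ge(1-\alpha)R$.

Let $\mathcal W$ be the supremum of $W$ over obedient designs. Let $\mathcal W^*$ be the supremum subject only to $(IR)$. The cost of the right to leave is $\mathcal W^*-\mathcal W\ge0$.

## 3 Scope of Applications

- **Batches.** With a single state, demand is compound Poisson. This covers incidents that affect many customers who do not see one another.
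- **Surges.** The state may govern a Poisson arrival rate, with any persistence and with overload in some states.
- **Forecasts.** A tick with $b=0$ may bring the designer news about future arrivals.

Markovian arrival streams are weakly dense among marked point processes (Asmussen and Koole, 1993), and none of our constants depends on the number of states. Unlike Che and Tercieux, we require arrivals to be unaffected by the queue and servers to be identical. For the $M/M/c$ queue with $\beta<1/2$, their exact result is stronger than our bound.

## 4 Main Result

**Definition 1.** A *cutoff policy* is a function $K:\Theta\to[c,\infty)$. At a tick leading to $\theta'$, the designer draws a *cap*, equal to $\lceil K(\theta')\rceil$ with probability $K(\theta')-\lfloor K(\theta')\rfloor$ and to $\lfloor K(\theta')\rfloor$ otherwise. Among the agents present and those just arriving, she keeps the earliest up to the cap and sends the others away.

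A fall in the cap may thus remove waiting agents, but never one who is in service under FCFS. Define
$$\rho(\beta)\triangleq\begin{cases}\dfrac{3-4\beta}{4(1-\beta)^2}=1-\left(\dfrac{1-2\beta}{2-2\beta}\right)^2,&\beta<1/2,\\[2mm]1,&\beta\ge1/2.\end{cases}$$
This function is nondecreasing, with $\rho(0)=3/4$.

**Theorem 1.** *For all parameters and every demand process of Section 2, there is a cutoff policy that is obedient under FCFS with no information and yields*
$$W\ \ge\ \rho(\beta)\,\mathcal W^*.$$
*In particular, $\mathcal W\ge\frac34\mathcal W^*$. If $\beta\ge1/2$, this design is optimal and $\mathcal W=\mathcal W^*$.*

The proof has three steps. Section 4.1 constructs cutoffs that maximize a surrogate objective. Section 4.2 shows that, for suitable surrogates, $(IR)$ implies obedience. Section 4.3 bounds the loss from using the surrogate. Proofs are in the Appendix.

### 4.1 Cutoff Policies for a Surrogate Objective

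A *reward with root $r>0$* is a function
$$f(k)=s_kD(m_k),\qquad D(x)=(1-x/r)(1+zx),\qquad 0\le z\le1/r.$$
The polynomial $D$ is concave and strictly decreasing on $[0,\infty)$.

We will construct the value $\Delta(\theta,k)$ of keeping a $k$-th agent in state $\theta$. For $k\ge1$, with $\Delta(\theta,0)=0$, define
$$\begin{aligned}
\mathcal M\Delta(\theta,k)&\triangleq\Lambda\big[\mathbb E_\theta\Delta(\theta',k+b)-\Delta(\theta,k)\big],\\
\mathcal L\Delta(\theta,k)&\triangleq f(k)-f(k-1)+s_{k-1}\Delta(\theta,k-1)-s_k\Delta(\theta,k)+\mathcal M\Delta(\theta,k),\\
\mathcal T\Delta&\triangleq\Delta+\mathcal L\Delta/(c+\Lambda).
\end{aligned}$$

**Lemma 1.** *Let $f$ be a reward with root $r$. There is a unique $\Delta$ satisfying $\Delta=(\mathcal T\Delta)^+$ and $0\le\Delta(\theta,k)\le D(m_k)^+$. The function $\mathcal T\Delta$ is nonincreasing in $k$, and*
$$K^-(\theta)\triangleq\max\{k:\mathcal T\Delta(\theta,k)>0\},\qquad K^+(\theta)\triangleq\max\{k:\mathcal T\Delta(\theta,k)\ge0\}$$
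*satisfy $c\le K^-\le K^+\le c+r$. Every cutoff policy with $K^-\le K\le K^+$ maximizes $\mathbb E f(k)$ over all designs.*

We say that such a policy *fits* $f$. For a fitted policy, the fixed-point equation gives
$$\mathcal L\Delta\le0\ \text{ everywhere},\qquad \mathcal L\Delta(\theta,k)=0\ \text{ if }k\le\lceil K(\theta)\rceil,\qquad \Delta(\theta,k)=0\ \text{ if }k>\lfloor K(\theta)\rfloor. \tag{2}$$

### 4.2 Obedience of FCFS with No Information

**Theorem 2.** *Suppose a cutoff policy fits a reward with root $r$, and service is FCFS. Then, for every $t\ge0$,*
$$\mathbb E\Big[\Big(m_{N_t}-\frac{r+1}{2}\Big)\mathbf 1\{N_t>c\}\Big]\le0. \tag{3}$$
*If, in addition, $r\le2ca+1$ and $(IR)$ holds, the design is obedient.*

The root $r$ is the length of the waiting line at which the surrogate payoff falls to zero. Inequality (3) says that a nonempty line is on average at most about half that long. It says the same of the part of the line that has already waited $t$.

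The proof gives the agents present at time zero a weight proportional to the marginal value $\Delta$. Stationarity implies that the expected weight of this cohort declines over time. The optimality equation (2) implies that it would rise if (3) failed. No monotonicity of beliefs is involved.

### 4.3 The Payoff Guarantee

Put $\bar r\triangleq2ca+1$ and $\bar\omega\triangleq ca/\bar r<1/2$. For $\omega\in[0,1]$, define
$$f_\omega(k)\triangleq h_\omega(k)-\frac{(\bar\omega-\omega)^+}{a\bar r}\,m_k^2 .$$
If $\omega\ge\bar\omega$, then $f_\omega=h_\omega$ is a reward with root $ca/\omega\le\bar r$ and $z=0$. If $\omega<\bar\omega$, it is a reward with root $\bar r$ and $z=1/\bar r-\omega/(ca)$. So Theorem 2 applies to every $f_\omega$.

**Theorem 3.** *Let $\omega<\bar\omega$ and $\gamma=1/(4(1-\omega))$. Let $k$ be the queue length under a cutoff policy that fits $f_\omega$, and let $k'$ be the queue length under any design. Then*
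$$\mathbb E\,h_\omega(k)\ \ge\ \mathbb E\,h_\gamma(k').$$

For $\omega=0$, this says that the fitted policy has throughput at least $\mathbb E s_{k'}-\mathbb E m_{k'}/(4a)$. If the rival design satisfies $(IR)$, then $\mathbb E m_{k'}\le a\,\mathbb E s_{k'}$, which gives the factor $3/4$.

The design in Theorem 1 fits $f_\beta$ if some such policy satisfies $(IR)$. Otherwise we raise $\omega$ until $(IR)$ binds.

## 5 Tightness of the Guarantee and Failure of FCFS

**Theorem 4.** *Fix $c\ge1$ and $\beta<1/2$. The infimum of $\mathcal W/\mathcal W^*$, over demand processes and parameters with this $\beta$, equals $\rho(\beta)$. It is approached with compound Poisson demand having two batch sizes.*

For intuition, take $c=1$, $\beta=0$ and large $a$. Suppose agents arrive rarely, either alone or in a crowd of size $B$. Serving a crowd causes total delay of about $B^2/2$. So $(IR)$ holds if there are about $B^2/(2a)$ agents in all for each crowd.

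An agent who is not served promptly, however, learns that he is in a crowd. The crowd must then break even by itself, which limits it to about $2a$ members. The fraction of services lost is $2a(B-2a)/B^2$, and this equals $1/4$ at $B=4a$. The proof shows that no priority, removal or information rule avoids the loss.

**Theorem 5.** *For every $\beta<1/2$, there is a single-server environment with this $\beta$ in which $\mathcal W$ strictly exceeds the supremum of $W$ over obedient FCFS designs.*

Here the lone agents are replaced by moderate rushes. Under FCFS everyone in a rush is served fairly soon, so a longer wait reveals a crowd. Serving rushes last-come-first-served (LCFS) keeps some of their members in the queue longer, with no change in total delay. A long wait then no longer reveals a crowd, and larger crowds can be retained. Dispersion in waiting times, which harms incentives in Che and Tercieux, is useful when confined to favorable states.

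Theorems 1 and 5 together give a characterization.

**Corollary 1.** *With one server, FCFS is part of an optimal design in every environment with a given $\beta$ if and only if $\beta\ge1/2$.*

## 6 Concluding Remarks

**The exact optimum.** For $\beta<1/2$, we have determined the worst-case value of the designer's problem, but not its solution in each environment. Theorem 5 shows that a solution must choose priorities as well as admissions.

**Deliberate delay.** Theorems 4 and 5 use work conservation. A designer who could leave servers idle might delay lucky agents in order to disguise a surge. We do not know the worst-case ratio in that larger class.

**The designer's information.** Our cutoffs depend on the demand process and its current state. A designer who must infer the state from arrivals faces a problem with a continuum of beliefs, which we have not treated.

# Appendix

Throughout, $A\triangleq ca$ and $d_k\triangleq D(m_k)$, so that $f(k)=s_kd_k$. We omit $\theta$ when it is held fixed. The *drift* of a function of a Markov chain is the generator applied to that function. For a finite chain in steady state, the drift has mean zero.

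## A Proof of Lemma 1

The function $f$ is concave. Its increments equal $1$ up to $c$ and are negative afterwards. Write
$$(c+\Lambda)\,\mathcal T\Delta(\theta,k)=\xi(k)+\Lambda\mathbb E_\theta\Delta(\theta',k+b),$$
where
$$\xi(k)=f(k)-f(k-1)+s_{k-1}\Delta(k-1)+(c-s_k)\Delta(k).$$
In particular, $\mathcal T$ is order preserving.

**Existence.** Suppose $0\le\Delta\le d^+$ and $\Delta$ is nonincreasing on $k\ge1$. Then
$$(c+\Lambda)\,\mathcal T\Delta(k)\le f(k)-f(k-1)+f(k-1)^++(c-s_k+\Lambda)d_k^+ .$$
If $d_k\ge0$, the right side equals $(c+\Lambda)d_k$. If $d_k<0$, it equals $\max\{f(k),f(k)-f(k-1)\}<0$. Hence $(\mathcal T\Delta)^+\le d^+$.

Next, $\xi$ is nonincreasing. For $k<c$,
$$\xi(k)-\xi(k+1)=(k-1)[\Delta(k-1)-\Delta(k)]+(c-k-1)[\Delta(k)-\Delta(k+1)]\ge0.$$
For $k=c$, we have $\xi(c)=1+(c-1)\Delta(c-1)\ge c\Delta(c)\ge\xi(c+1)$. For $k>c$, use the concavity of $f$ and the monotonicity of $\Delta$. So $\mathcal T\Delta$ is nonincreasing.

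The iterates of $\Delta\mapsto(\mathcal T\Delta)^+$ starting from zero therefore increase to a fixed point with these properties. At this fixed point, $\mathcal T\Delta>0$ for $k\le c$ and $\mathcal T\Delta<0$ for $k>c+r$. This gives the bounds on $K^\pm$.

**Uniqueness.** Let $e$ be the absolute difference of two solutions. It has finite support. If its maximum $e^*$ is positive, take a maximizer $(\theta,k)$ with the least $k$. Then
$$(c+\Lambda)e^*\le s_{k-1}e(\theta,k-1)+(c-s_k+\Lambda)e^*<(c+\Lambda)e^*,$$
a contradiction.

**Optimality.** Let $\bar\Delta(\theta,k)=\sum_{j=1}^k\Delta(\theta,j)$, which is bounded and nondecreasing in $k$. Summing $\mathcal L\Delta(\theta,j)\le0$ over $j\le k$ gives
$$f(k)+\Big\{-s_k\Delta(\theta,k)+\Lambda\big[\mathbb E_\theta\bar\Delta(\theta',k+b)-\bar\Delta(\theta,k)\big]\Big\}\le\Lambda\mathbb E_\theta\bar\Delta(\theta',b). \tag{A.1}$$
The term in braces is the expected rate of change of $\bar\Delta$ before refusals and removals. These can only lower $\bar\Delta$, so the term has nonnegative mean in any steady state. Hence $\mathbb E f(k)$ is at most the mean of the right side, which does not depend on the design.

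Under a fitted policy, (2) shows that (A.1) is an equality at every state visited. It also shows that refusals and removals leave $\bar\Delta$ unchanged. So the bound is attained. ∎

## B Proofs from Section 4

### B.1 Proof of Theorem 2

Start the system in steady state. Let $n_t$ count the agents present at time zero who are still present at time $t$. They occupy the first $n_t$ positions, so $(\theta_t,k_t,n_t)$ is a finite Markov chain. By stationarity, its law at time $t$ is the steady-state law of $(\theta,k,N_t)$.

**Step 1: proof of (3).** Let $\chi(x)=x/(1+zx)$, which is increasing with $\chi(0)=0$. Put
$$F(\theta,k,n)=\chi(m_n)\,\Delta(\theta,k).$$
Since $N_t$ is pointwise nonincreasing in $t$, the mean $\mathbb E F(\theta_t,k_t,n_t)=\mathbb E F(\theta,k,N_t)$ is nonincreasing. Hence the drift of $F$ has nonpositive mean at every $t$.

If $n\le c$, the drift is zero. Suppose $n>c$, and put $x=m_n$. After a tick, $F$ is at least $\chi(x)\Delta(\theta',k+b)$. Indeed, equality holds if $k+b$ does not exceed the cap, and otherwise $\Delta(\theta',k+b)=0$ by (2). Services lower both $k$ and $n$ at rate $c$. The drift is therefore at least
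$$\chi(x)\mathcal M\Delta(k)+c\big[\chi(x-1)\Delta(k-1)-\chi(x)\Delta(k)\big].$$
Since $\mathcal L\Delta(k)=0$, this equals
$$\chi(x)\big[f(k-1)-f(k)\big]-c\big[\chi(x)-\chi(x-1)\big]\Delta(k-1).$$
Now $x\le m_k\le r$. Concavity gives $f(k-1)-f(k)\ge c[D(x-1)-D(x)]$, and Lemma 1 gives $\Delta(k-1)\le D(x-1)$. As $\chi(x)D(x)=x(1-x/r)$, the drift is at least
$$c\big[\chi(x-1)D(x-1)-\chi(x)D(x)\big]=\frac{2c}{r}\Big(x-\frac{r+1}2\Big).$$
Taking expectations proves (3).

**Step 2: obedience.** Let $U(t)=\mathbb E\,u(n_t)$. A tick replaces $n$ by the minimum of $n$ and a cap that is at least $c$. This cannot lower $u(n)$, because $u$ is decreasing on $n\ge c$. Services contribute $-u(n)$ to the drift of $u(n)$ if $n\le c$, and contribute $c$ if $n>c$. Thus
$$U'(t)+U(t)\ge\mathbb E\big[(c+A-m_{n_t})\mathbf 1\{n_t>c\}\big].$$
If $r\le2A+1$, then $(r+1)/2\le A+c$, and the right side is nonnegative by (3). So $U(t)\ge e^{-t}U(0)\ge0$ under $(IR)$. By (1), the design is obedient. ∎

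### B.2 Proof of Theorem 3

Here $f=f_\omega$, and $D(x)=(1-x/\bar r)(1+zx)$ with $1/\bar r-z=\omega/A$. Since $\omega<1/2$, we have $\gamma>\omega$. Define
$$G(k)=k-\frac{\gamma\,m_k(m_k+1)}{2A},\qquad H(k)=k-\frac{\omega\,m_k(m_k+1)}{2A}.$$
Their increments at $k$ are $h_\gamma(k)/s_k$ and $h_\omega(k)/s_k$. For $k'>k\ge0$, put
$$y(k,k')=G(k')-H(k).$$
This is the rival's expected total advantage if both queues drain with no further arrivals. Note that
$$y(k+1,k'+1)-y(k,k')=(\omega m_{k+1}-\gamma m_{k'+1})/A\le0. \tag{B.1}$$

**Lemma B.1.** *If $y(k,k')>0$, then $d_{k+1}>0$. Set $w(k,k')=y(k,k')/d_{k+1}$ in that case, and $w(k,k')=0$ otherwise. Then $w(k+1,k'+1)\le w(k,k')$.*

*Proof.* Fix $x=k'-k\ge1$. On the range $k\le c-1$ we have $d_{k+1}=1$, and (B.1) suffices. For $k\ge c-1$, put $j=k+1-c$. Then $d_{k+1}=D(j)$ and $y(k,k')=Y(j)$, where
$$Y(j)=x-\frac{\gamma(j+x)(j+x-1)}{2A}+\frac{\omega j(j-1)}{2A}.$$
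This is a strictly concave quadratic with
$$Y(0)\le x,\qquad -Y'(0)=\frac{\gamma(2x-1)+\omega}{2A}\ge\frac{\omega x}{A}. \tag{B.2}$$
In particular, $Y$ is decreasing on $[0,\infty)$.

We first show that $Y(\bar r)\le0$. Let $\varphi(v)=v-\gamma v(v-1)/(2A)$. Since $\bar r-1=2A$,
$$Y(\bar r)=\varphi(\bar r+x)-(1-\omega)\bar r .$$
The function $\varphi$ peaks at $v^*=A/\gamma+1/2$. If $v^*\le\bar r$, then $\varphi(\bar r+x)\le\varphi(\bar r)=(1-\gamma)\bar r$, as required. If $v^*>\bar r$, then $A/\gamma>\bar r/2$, and
$$\varphi(v^*)=\frac{A}{2\gamma}+\frac12+\frac{\gamma}{8A}\le(1-\omega)\bar r-\Big(\frac12-\omega\Big)+\frac1{4\bar r}.$$
This is at most $(1-\omega)\bar r$, because $\omega<\bar\omega=\frac12-\frac1{2\bar r}$. So $Y(\bar r)\le0$ in both cases, which proves the first claim.

If $Y(0)\le0$, nothing remains to prove. Otherwise write $Y(j)=Y(0)(1-j/r')(1+z'j)$, with $0<r'\le\bar r$ and $z'>0$. By (B.2), $1/r'-z'\ge\omega/A$, that is,
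$$z'-z\le 1/r'-1/\bar r .$$
Hence, for $0\le j<r'$,
$$\frac{d}{dj}\log\frac{Y(j)}{D(j)}=\frac{z'-z}{(1+z'j)(1+zj)}-\frac{1/r'-1/\bar r}{(1-j/r')(1-j/\bar r)}\le0.$$
For $j\ge r'$ we have $w=0$. ∎

We now prove the theorem. Since $h_\gamma$ is a reward, Lemma 1 lets us assume that the rival design is a cutoff policy fitting $h_\gamma$. Run both queues on the same demand and the same server clocks, and take the finite chain $(\theta,k,k')$ in steady state. By Lemma 1, $d_k\ge0$, and $G$ is nondecreasing on $\{0,\dots,k'\}$.

**Step 1: the event $k'\le k$.** The process $\min\{k,k'\}$ is itself the queue length of a design. It falls at a ring of clock $i$ exactly when it is at least $i$, and it rises by at most $b$ at a tick. By Lemma 1,
$$\mathbb E\big[(f(k)-f(k'))\mathbf 1\{k'\le k\}\big]=\mathbb E f(k)-\mathbb E f(\min\{k,k'\})\ge0 .$$
Since $h_\omega-f$ is nondecreasing and $h_\gamma\le h_\omega$, it follows that
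$$\mathbb E\big[(h_\omega(k)-h_\gamma(k'))\mathbf 1\{k'\le k\}\big]\ge0. \tag{B.3}$$

**Step 2: the event $k'>k$.** With $\Delta$ the marginal value for $f$, define
$$\Psi(\theta,k,k')=\begin{cases}w(k,k')\,\Delta(\theta,k+1),&k'>k,\\0,&k'\le k.\end{cases}$$
We claim that
$$\text{drift of }\Psi\ \le\ \big(h_\omega(k)-h_\gamma(k')\big)\mathbf 1\{k'>k\}. \tag{B.4}$$

If a tick leaves our queue at its cap, then $\Psi=0$ afterwards, by (2). At any other tick, our queue becomes $k+b$ and the rival's becomes $k''+b$ for some $k''\le k'$. Such ticks preserve the inequality $k'\le k$, and so do rings. This proves (B.4) when $k'\le k$.

Now let $k'>k$, and abbreviate $w=w(k,k')$ and $y=y(k,k')$. If $k<k''\le k'$, then Lemma B.1 and the monotonicity of $G$ give
$$w(k+b,k''+b)\le w(k,k'')\le w.$$
So after any tick, $\Psi\le w\Delta(\theta',k+1+b)$. By (2), ticks therefore contribute at most
$$w\,\mathcal M\Delta(k+1)\le w\big[f(k)-f(k+1)-s_k\Delta(k)+s_{k+1}\Delta(k+1)\big] \tag{B.5}$$
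to the drift. It remains to add the contribution of rings.

*Case 1: $k\ge c$.* Both queues fall at rate $c$. Let $w_-$ and $y_-$ be the values at $(k-1,k'-1)$. Rings contribute $c[w_-\Delta(k)-w\Delta(k+1)]$. Adding (B.5), the drift is at most
$$c\big[w(d_k-d_{k+1})+(w_--w)\Delta(k)\big].$$
Since $w_-\ge w$ and $\Delta(k)\le d_k$, this is at most
$$c\,[w_-d_k-wd_{k+1}]=c\,[y_-^+-y^+]\le c\,[y_--y]=h_\omega(k)-h_\gamma(k').$$
The last inequality uses (B.1).

*Case 2: $k<c$.* Put $\zeta=G(k')-G(k'-1)\in[0,1]$ and $q=s_{k'}-k\ge1$. Here $w=y=G(k')-k\ge q$. At rate $k$, both queues fall and $\Psi$ becomes $(y+1-\zeta)\Delta(k)$. At rate $q$, only the rival's queue falls and $\Psi$ becomes $(y-\zeta)\Delta(k+1)$. The latter formula also holds when $k'=k+1$, since then $y=\zeta=1$.

Adding (B.5), the drift is at most
$$-y\,[1-\Delta(k+1)]+k(1-\zeta)\Delta(k)-q\zeta\Delta(k+1).$$
Since $0\le\Delta\le1$ and $y\ge q\zeta$, this is at most
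$$k(1-\zeta)-q\zeta=k-s_{k'}\zeta=h_\omega(k)-h_\gamma(k').$$

This proves (B.4). Taking expectations and adding (B.3) completes the proof. ∎

### B.3 Proof of Theorem 1

**Step 1: choice of the policy.** Let $\mathcal K$ be the set of pairs $(\omega,K)$ such that $\omega\in[\beta,1]$ and $K$ fits $f_\omega$. The marginal values $\Delta$ for these rewards are bounded and supported on a common finite set. By uniqueness, they depend continuously on $\omega$.

The strict inequalities $\mathcal T\Delta(\theta,K^-(\theta))>0$ and $\mathcal T\Delta(\theta,K^+(\theta)+1)<0$ therefore persist under small changes in $\omega$. So $\mathcal K$ is closed, hence compact. Its section at each $\omega$ is a nonempty box, so $\mathcal K$ is connected.

Under a cutoff policy, the chain $(\theta,k)$ has a single closed class, because the queue can empty before the next tick. Its transition rates are continuous in $K$. Thus $\mathbb E\,u(k)$ is continuous on $\mathcal K$.

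At $\omega=1$ this mean is positive, since $f_1=u/a$ and the policy $K\equiv c$ already gives $\mathbb E\,u(k)>0$. Hence we can choose $(\omega,K)\in\mathcal K$ such that either

- (a) $\omega=\beta$ and $\mathbb E\,u(k)\ge0$, or
- (b) $\beta\le\omega<1$ and $\mathbb E\,u(k)=0$.

By Theorem 2, this policy is obedient under FCFS with no information.

**Step 2: its payoff.** Put $\gamma=1/(4(1-\omega))$ if $\omega<\bar\omega$, and $\gamma=\omega$ otherwise. In both cases,
$$1-\gamma\ge\rho(\omega)(1-\omega)\ge\rho(\beta)(1-\omega). \tag{B.6}$$
Take any design satisfying $(IR)$. Write $\mathbb E s_{k'}=\bar s$ and $\mathbb E m_{k'}=xa\bar s$, with $x\in[0,1]$. Its payoff is $\bar s(1-\beta x)$. By Theorem 3, or by Lemma 1 when $\omega\ge\bar\omega$,
$$\mathbb E\,h_\omega(k)\ge\bar s(1-\gamma x).$$

Put $\pi=1$ in case (a) and $\pi=(1-\beta)/(1-\omega)\ge1$ in case (b). Our payoff is $W=\pi\,\mathbb E h_\omega(k)$; in case (b) this follows from $\mathbb E m_k=a\,\mathbb E s_k$. It suffices to check that
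$$\pi(1-\gamma x)\ge\rho(\beta)(1-\beta x)\qquad\text{for }x\in[0,1].$$
Both sides are affine in $x$. The inequality holds at $x=0$ because $\pi\ge1$, and at $x=1$ by (B.6). ∎

## C Proofs from Section 5

Take $\alpha=\beta$ and $R=a$, which gives the required $\beta$, and put $\eta=\beta/a$. Call $(1+\eta)\sigma-\eta T$ an agent's *score*. By Little's law, $W$ is $\lambda$ times the mean score. For $\kappa,t\ge0$, define the *adjusted score*
$$\ell=(1+\eta)\sigma-\eta T+\kappa\,\mathbf 1\{T>t\}(V\sigma+t-T).$$
Every obedient design satisfies
$$W\le\lambda\,\mathbb E^0\ell. \tag{C.1}$$
An unserved agent has $\ell\le0$, and every agent has $\ell\le1+\eta+\kappa V\mathbf 1\{T>t\}$.

In both constructions, arrivals come in episodes that start at rates proportional to $\varepsilon$. We first let $\varepsilon\to0$ and then let $a\to\infty$. Work conservation gives $\Pr(k>0)\le\mathbb E s_k\le\lambda=O(\varepsilon)$, uniformly over designs. Episodes start at a constant rate from a demand state whose probability tends to one. Each therefore finds the queue empty with probability $1-O(\varepsilon)$.

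### C.1 Proof of Theorem 4

Theorem 1 gives the lower bound. For the upper bound, let
$$B=\lfloor4A(1-\beta)\rfloor,\qquad \nu=B^2/(2A)-B,$$
so that $\nu>0$ for large $a$. Crowds of size $B$ arrive at rate $\varepsilon$, and single agents arrive at rate $\nu\varepsilon$.

**The benchmark.** Admit a batch in full if the queue is empty, and refuse it otherwise. With $p_0=\Pr(k=0)$,
$$\mathbb E s_k=p_0\varepsilon\,\frac{B^2}{2A},\qquad \mathbb E m_k=p_0\varepsilon\,\frac{(B-c)(B-c+1)}{2c}\le a\,\mathbb E s_k .$$
So $(IR)$ holds, and
$$\liminf_{\varepsilon\to0}\mathcal W^*/\varepsilon\ge(1-\beta)B^2/(2A)=8A(1-\beta)^3+o(a).$$

**Obedient designs.** Use (C.1) with $t=\sqrt a$ and $\kappa=(1-2\beta)/a$. By work conservation, a single agent stays longer than $t$ with probability at most $e^{-t}+O(\varepsilon)$. His mean adjusted score is thus at most $1+o(1)+O(\varepsilon)$.

A served member of a crowd has $\ell\le p-(\eta+\kappa)T$, where
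$$p=1+\eta+\kappa(V+t)=2(1-\beta)+o(1).$$
Let $\Gamma_j$ be the time from the crowd's arrival to the $j$-th ring of any of the $c$ clocks. The $j$-th member to be served has $T\ge\Gamma_j$. Under any design, the crowd's expected total adjusted score is therefore at most
$$\mathbb E\sum_{j\ge1}\big(p-(\eta+\kappa)\Gamma_j\big)^+=\frac{c\,p^2}{2(\eta+\kappa)}=2A(1-\beta)+o(a).$$
Hence
$$\limsup_{\varepsilon\to0}\mathcal W/\varepsilon\le\nu+2A(1-\beta)+o(a)=8A(1-\beta)^2-2A(1-\beta)+o(a).$$
The ratio of the two bounds tends to $\rho(\beta)$ as $a\to\infty$. ∎

### C.2 Proof of Theorem 5

Let $c=1$. Fix $\delta\in(0,1/2]$ with $\beta(2+\delta)<1$, and put
$$J=\lfloor\delta a\rfloor,\qquad B=\lfloor2a+0.7J\rfloor,\qquad \nu=210/\delta .$$
The demand states are $0,\dots,J$. In state $0$, a *crowd* of $B$ agents arrives at rate $\varepsilon$. At rate $\nu\varepsilon$, a *rush* begins and the state jumps to $J$. In state $j\ge1$, one agent arrives at rate $2$, and the state then falls to $j-1$.

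Let $I(x)=x-\beta x^2/2$, which is strictly increasing on $[0,2+\delta]$. For a rush admitted in full to an otherwise empty system, let $Q$ be the queue-length process, $L$ the time of the last departure, and $Z$ the total score. None of these depends on the order of service.

**Step 1: a design that is not FCFS.** Admit an episode in full if it starts with the queue empty, and refuse it otherwise. Serve crowds FCFS and rushes by preemptive LCFS. Give no information. Admitted episodes do not overlap, and admitted rushes are $\nu$ times as frequent as admitted crowds. The expected total score of a crowd is $\sum_{i\le B}(1+\eta-\eta i)$, so
$$\lim_{\varepsilon\to0}W/\varepsilon=\nu\,\mathbb EZ+aI(2+0.7\delta)+o(a). \tag{C.2}$$

We check obedience for large $a$, by summing the expression in $(IC_t)$ over the members of each episode. A member of a rush who is still present leaves within $J$ further rings. He therefore contributes at least
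$$(V-J)\Pr(T>t)\ge(a/2)\Pr(T>t)\ge0.$$
A crowd contributes $\mathbb E\,\Phi((B-\Pi_t)^+)$, where $\Pi_t$ is Poisson with mean $t$ and
$$\Phi(j)=\sum_{i=1}^j(V-i)=j(2V-1-j)/2.$$

At $t_0=0.8J$, the crowd's contribution divided by $a^2$ tends to $0.1\delta(2-0.1\delta)/2>0$, by bounded convergence. The function $i\mapsto\Phi((B-i)^+)$ is negative below some $i_0$ and nonnegative from $i_0$ on. For $t\ge t_0$, the likelihood ratio $g(i)=\Pr(\Pi_t=i)/\Pr(\Pi_{t_0}=i)$ is nondecreasing. So the contribution at $t$ is at least $g(i_0)$ times the contribution at $t_0$. Hence $(IC_t)$ holds for $t\ge t_0$.

For $t<t_0$, a crowd contributes at least $-B^2/2\ge-3a^2$. Consider one of the first $\lfloor J/10\rfloor$ members of a rush. While he is present and the rush continues, his LCFS rank is a random walk that starts at $1$, rises at rate $2$, and falls at rate $1$. Such a walk avoids zero forever with probability $1/2$.

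With probability at least $1/2$, then, he is present at the last arrival and must wait for at least $0.9J$ rings in all. That many rings take longer than $t_0$ with probability tending to one. So $\Pr(T>t_0)\ge1/3$ for large $a$, and a rush contributes at least
$$\frac a6\lfloor J/10\rfloor\ge\frac{\delta a^2}{70}=\frac{3a^2}{\nu}.$$
Hence $(IC_t)$ holds for $t<t_0$ as well.

**Step 2: a bound for all FCFS designs.** Use (C.1) with
$$t=0.6J,\qquad \bar\tau=2V+t,\qquad \kappa=(1+\eta-\eta\bar\tau)/V .$$
For large $a$, we have $0<\kappa V\le2$. As $\varepsilon\to0$, it suffices to consider episodes that start with the queue empty.

*Crowds.* Under FCFS, the $j$-th member to be served leaves exactly at the $j$-th ring. A member served after time $\tau$ has adjusted score
$$\ell(\tau)=1+\eta-\eta\tau+\kappa\mathbf 1\{\tau>t\}(V+t-\tau),$$
which is positive for $\tau<\bar\tau$ and negative for $\tau>\bar\tau$. Since $\int_t^{\bar\tau}(V+t-\tau)\,d\tau=0$, the crowd's expected total is at most
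$$\int_0^{\bar\tau}\ell(\tau)\,d\tau=\int_0^{\bar\tau}(1+\eta-\eta\tau)\,d\tau=aI(2+0.6\delta)+o(a).$$

*Rushes.* Refusals and removals only shorten the queue, so a member's position on arrival is at most $\max Q$. By the functional law of large numbers, $(\max Q)/J\to1/2$ in probability. Under FCFS, every member therefore has
$$\Pr(T>t)\le\Pr(\max Q>0.55J)+\Pr(\Pi_{0.6J}\le0.55J)=o(1).$$
So the terms involving $\kappa$ contribute at most $o(a)$ per rush.

It remains to bound the score. Let $X$ be the number of members who are never served. At each time, $Q$ is the largest excess of arrivals over rings in an interval ending at that time. A member who arrived in such an interval and is now absent was either served at one of those rings or never served. So at least $Q-X$ members are present at each time, and their total waiting time is at least $\int_0^L Q-XL$. The total score is thus at most
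$$Z-X(1+\eta-\eta L)\le Z+J(\eta L-1)^+.$$
Now $L$ is at most the time of the last arrival plus the time of $J$ further rings. This sum has mean $1.5J$ and variance $O(J)$, and $1.5J\eta\le3/8$. Hence $\mathbb E(\eta L-1)^+=o(1)$.

Combining the two kinds of episode, the supremum $\mathcal W^{\mathrm{FCFS}}$ over obedient FCFS designs satisfies
$$\limsup_{\varepsilon\to0}\mathcal W^{\mathrm{FCFS}}/\varepsilon\le\nu\,\mathbb EZ+aI(2+0.6\delta)+o(a).$$
For large $a$, this is strictly less than (C.2). Fixing such an $a$ and then a small $\varepsilon$ proves the theorem. ∎
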